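# False discoveries caused by true constraints in penalized LAD estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear constraints are added to the $L_1$ penalized least absolute deviation (LAD) estimator in the hope that correct prior information will improve it. We ask what correct equality constraints do to the selected model. In fixed dimension, with an asymptotically orthonormal design and regular errors, we characterize the constraint matrices that create no false coefficient of the order of the penalty level. In high dimension we take the design and the $m$ constraints to be independent standard Gaussian, with $n+m\le p/2$ and $k$ nonzero coefficients, where $(\log p)^{10}\le k=o(p)$. The errors need only be nonzero and independent of these matrices. Let $L=2\log(p/k)$ and $m\le(1-\delta)kL$ for a fixed $\delta>0$. With probability tending to one, every fit with $T$ true and $N$ false discoveries satisfies $k+N\ge(1-o(1))\sqrt{mLT}$, for all tuning parameters at once. Hence for $k/L\ll m\ll kL$, a fit that finds a fixed share of the true variables consists almost entirely of false ones. For $n\gg kL$, strong signals and a range of penalty levels, we find the asymptotic model size, which shows that the bound is sharp at $T=k$. Under a density condition we also find the leading term of the estimation error.

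**Keywords** Linear constraints · LAD lasso · Variable selection · False discovery proportion · Gaussian comparison

## 1 Introduction

Budget identities, compositional data and shape restrictions all lead to penalized regression with linear constraints; see Lin et al. (2014), Gaines et al. (2018) and James et al. (2020). To allow heavy-tailed errors, Wu et al. (2022) introduced the penalized and constrained LAD estimator (pcLAD). With equality constraints and a common penalty level, it is

$$\hat\beta\in\arg\min_\beta\ \|y-X\beta\|_1+n\lambda\|\beta\|_1\quad\text{subject to } C\beta=b. \tag{1}$$

Here $y=X\beta_0+\varepsilon$, the matrix $X$ is $n\times p$, and $C$ is $m\times p$. Throughout this paper the constraints are true, that is, $b=C\beta_0$. The case $m=0$ is the LAD lasso.

Wu et al. (2022) noticed that a constraint can damage selection. In their Table 4, one constraint on all coefficients raises the average number of selected variables from 6.4 to 13.3. Their high dimensional theory requires, essentially, that the constraints involve only nonzero coefficients, and they argue that this requirement is necessary. It cannot be checked without knowing the support. So we ask: which true constraints cause false discoveries, and how many do they cause?

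Selection by the unconstrained lasso is well understood (Zhao and Yu 2006; Wainwright 2009). Lin et al. (2014) gave a sufficient condition for sign consistency under a zero-sum constraint. The closest result to ours is the trade-off of Su et al. (2017) between true and false discoveries along the lasso path. They trace it to the noise created by shrinkage. Their effect needs linear sparsity and disappears when $n\gg k\log p$. More recently, Chaabouni and Gamarnik (2026) studied support recovery from observations of mixed quality, and Al-Ghattas (2026) showed that a tighter correct convex constraint can raise the risk of least squares. We know of no earlier count of the false discoveries caused by constraints.

When $p$ is fixed, we answer the first question for every matrix $C$. When $p$ is large, we answer the second for Gaussian $X$ and $C$, with $n+m\le p/2$ and sparsity $(\log p)^{10}\le k=o(p)$. Put

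$$L=2\log(p/k),\qquad L_\lambda=\Big(\frac1L-\frac1{n\lambda^2}\Big)^{-1}\quad\text{for } n\lambda^2>L. \tag{2}$$

Fix $\delta\in(0,1)$. Suppose that $n\gg kL$, the signals are strong, and $(1+\delta)L/n\le\lambda^2\le1/(16k)$. Then

$$\|\hat\beta\|_0\sim\begin{cases}k, & m\le k/L_\lambda,\\ \sqrt{mkL_\lambda}, & k/L_\lambda\le m\le(1-\delta)kL_\lambda,\\ k, & m\ge(1+\delta)kL_\lambda.\end{cases} \tag{3}$$

Thus selection works with few constraints, fails with a moderate number, and works again with many. For $k/L\ll m\le(1-\delta)kL$, the failure is not cured by stronger signals, by any sample size with $n+m\le p/2$, or by a data-driven $\lambda$.

The proofs use the comparison inequality of Gordon (1985), following Stojnic (2013) and Thrampoulidis et al. (2015). Miolane and Montanari (2021) used it to study the lasso and its sparsity, uniformly in $\lambda$, when $n$ is proportional to $p$. We compare a restricted primal problem with a restricted dual problem in such a way that the loss and the errors cancel. This is why the error distribution does not appear in (3).

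Section 2 gives three examples. Section 3 states the results in fixed and high dimension, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Motivating examples

### 2.1 Sum to zero

Suppose that $\sum_j\beta_j=0$. The penalty pulls the nonzero coefficients towards zero, which may violate the constraint. Repairing the violation with a null variable costs a unit of $L_1$ norm for each unit repaired. So the penalty gains nothing by using that variable.

### 2.2 A weighted sum

Let $\beta_0=(1,0)^\top$ and impose $\beta_1+2\beta_2=1$. A move in the direction $(-2,1)^\top$ lowers the $L_1$ norm, and it is the only feasible way to shrink $\beta_1$. Any shrinkage therefore produces a false discovery.

### 2.3 Many dense constraints

The following heuristic suggests (3). Shrinking each of $k$ coefficients by one unit violates $m$ Gaussian constraints by a vector of length about $\sqrt{mk}$. The best aligned null columns have inner product about $\sqrt L$ with its direction, so they can repair it with $L_1$ mass $\sqrt{mk/L}$. Soft thresholding of a Gaussian tail gives each selected column a mass of about $1/L$. About $\sqrt{mkL}$ columns are needed.

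## 3 Statistical properties

Let $A$ be the support of the deterministic vector $\beta_0$, let $B$ be its complement, and let $s=\operatorname{sign}(\beta_{0A})$. For a solution of (1), write $T=\|\hat\beta_A\|_0$ and $N=\|\hat\beta_B\|_0$. We call the solution *complete* if $\operatorname{sign}(\hat\beta_A)=s$. The symbol $\|\cdot\|$ denotes the Euclidean norm, and

$$\Omega(h)=s^\top h_A+\|h_B\|_1$$

is the directional derivative of the $L_1$ norm at $\beta_0$.

### 3.1 *p* is fixed

**Assumption 1** The dimension $p$, the matrix $C$ and $\beta_0$ are fixed. The rows of $X$ are deterministic and bounded, and $X^\top X/n\to I$. The errors are i.i.d. with median zero and a density $f$ that is continuous and positive at zero. The penalty level is deterministic, with $\lambda\to0$ and $\sqrt n\lambda\to\infty$.

The first lemma is a constrained LAD version of a limit theorem of Knight and Fu (2000).

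**Lemma 1** *Under Assumption 1, $2f(0)(\hat\beta-\beta_0)/\lambda$ converges in probability to the minimizer $h^*$ of $\frac12\|h\|^2+\Omega(h)$ over $\ker C$.*

Without constraints, $h^*_B=0$. To describe when this survives, delete the zero columns of $C$ and keep one column from each class of columns that are equal up to sign. Call the result $C^\circ$. Consider the non-strict null space property (compare Cohen et al. 2009):

$$\|v_S\|_1\le\|v_{S^c}\|_1\quad\text{for all } v\in\ker C^\circ\text{ and } |S|\le k. \tag{4}$$

**Theorem 1** *(a) Under Assumption 1, $\hat\beta_B=o_P(\lambda)$ holds for every $\beta_0$ with $\|\beta_0\|_0\le k$ if and only if (4) holds.*

*(b) If (4) fails, there are a support $A$ with $|A|\le k$ and signs $s$ with the following property. Take any $\beta_0$ with this support and these signs, any fixed design, and independent errors with $P(\varepsilon_i>0)=P(\varepsilon_i<0)=1/2$. Then, with probability at least $1/2$, every solution for every $\lambda>0$ has $N\ge1$.*

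**Remark 1** Under (4), a nonzero vector of $\ker C^\circ$ has at least $2k$ nonzero entries. A nontrivial kernel always contains a nonzero vector with at most $m+1$ of them. So for $1\le m<k$, the range in the error bound of Wu et al. (2022), condition (4) says that $C^\circ$ has independent columns. Equivalently, after row operations, the constraints prescribe sums with coefficients $\pm1$ over disjoint groups of variables.

### 3.2 *p* is high dimensional

From now on $k=|A|$, and limits are taken as $p\to\infty$.

**Assumption 2** The entries of $X$ and $C$ are independent $N(0,1)$ variables. The vector $\varepsilon$ is independent of $(X,C)$ and has no zero entry.

**Assumption 3** $k\ge(\log p)^{10}$, $k/p\to0$, $m\ge0$ and $n+m\le p/2$.

The errors may be dependent, asymmetric or without moments. By linear programming duality, each solution of (1) has multipliers $\hat a\in\mathbb R^n$ and $\hat v\in\mathbb R^m$ with

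$$X^\top\hat a+C^\top\hat v=\hat z, \tag{5}$$

where $\hat z$ and $n\lambda\hat a$ are subgradients of the $L_1$ norm at $\hat\beta$ and $y-X\hat\beta$, respectively. For $\xi\sim N(0,1)$, define

$$\mu(\tau)=(p-k)P(\tau|\xi|>1),\qquad D(\tau)=k+\mu(\tau).$$

The next lemma links the size of the model to the size of the multipliers. Here and below, $c$ denotes an absolute constant whose value may change, and the $o(1)$ terms do not depend on $\lambda$ or on the solution.

**Lemma 2** *Let Assumptions 2 and 3 hold, fix $M\ge1$, and put $\rho=(\log p)^{-2}$. With probability tending to one, the following holds for all $\lambda>0$, all solutions $\hat\beta\ne\beta_0$ and all their multipliers. Write $d=k+N$, $t=\|\hat v\|$ and $\tau=(\|\hat a\|^2+t^2)^{1/2}$. Then $\tau\le4$, and:*

*(a) $d=(1+o(1))D(\tau)$.*

*(b) If $d\le MkL$, $m\le MkL$ and $mLT\ge k^2/M$, then $(t+\rho)d\ge(1-o(1))\sqrt{mT}$.*

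*(c) If $\hat\beta$ is complete and $t\ge2\rho$, then*

$$(1-o(1))(t-\rho)d\le\{\sqrt m+c(\log p)^{5/2}\}\{(1+2\tau)\sqrt k+2\tau^2\sqrt d\}.$$

Our main lower bound needs no further condition on the signal or the sample size.

**Theorem 2** (Trade-off) *Let Assumptions 2 and 3 hold, fix $\delta\in(0,1)$, and let $m\le(1-\delta)kL$. With probability tending to one, every solution of (1), for every $\lambda>0$, satisfies*

$$k+N\ge(1-o(1))\sqrt{mLT}.$$

In particular, if $mL/k\to\infty$, then the false discovery proportion $N/(N+T)$ tends to one uniformly over all fits with $T\ge\delta k$.

**Theorem 3** (Model size) *Let Assumptions 2 and 3 hold, let $n/(kL)\to\infty$, and fix $\delta\in(0,1)$. With probability tending to one, the following statements hold for all $\lambda$ with $n\lambda^2\ge(1+\delta)L$.*

*(a) If $m\le(1-\delta)kL_\lambda$, every complete solution satisfies*

$$\|\hat\beta\|_0=(1+o(1))\max\{k,\sqrt{mkL_\lambda}\}.$$

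*(b) If $m\ge(1+\delta)kL_\lambda$, the only solution is $\beta_0$.*

*(c) Let $\bar\varepsilon$ be the median of $|\varepsilon_1|,\dots,|\varepsilon_n|$. If $\lambda\le1/(4\sqrt k)$ and $\min_{j\in A}|\beta_{0j}|>16\bar\varepsilon$, every solution is complete.*

Together these give (3). At $\lambda=1/(4\sqrt k)$ we have $L_\lambda\sim L$. So for $k/L\le m\le(1-\delta)kL$, the constant in Theorem 2 is attained with $T=k$. Part (b) is a variant of the known $2k\log(p/k)$ threshold for basis pursuit (Donoho and Tanner 2009; Chandrasekaran et al. 2012), included to show where the failure ends.

The last theorem measures what the constraints give in return.

**Theorem 4** (Estimation error) *Under the assumptions of Theorem 3, let the errors be i.i.d. with a fixed density $f$ that is continuous and positive at zero. Let $\lambda$ be deterministic, with $n\lambda^2\ge(1+\delta)L$, $\lambda\sqrt k\to0$ and $m\le(1-\delta)kL_\lambda$. Then, uniformly over complete solutions,*

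$$\|\hat\beta-\beta_0\|=(1+o_P(1))\frac{\lambda}{2f(0)}\Big(\sqrt k-\sqrt{m/L_\lambda}\Big).$$

**Remark 2** Take the setting of Theorem 4, signals as in Theorem 3(c), and $k/L\ll m\ll kL$, for example $m=\lfloor k/2\rfloor$. Adding the $m$ true constraints to the LAD lasso leaves its error unchanged to first order. It moves the limiting false discovery proportion from zero to one.

## 4 Discussion

Constraints transfer the shrinkage of the true coefficients to the null coefficients. For Gaussian constraints, in the setting of (3), this costs only $o(k)$ false discoveries while $m\le k/L_\lambda$. So constraints that involve null coefficients need not be harmful. Beyond that point they are harmful, until there are enough of them to recover $\beta_0$ exactly. The case $m=0$ of Theorem 3 suggests a simple precaution: select variables without the constraints, and impose them when refitting.

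The high dimensional results need Gaussian matrices and $k\ge(\log p)^{10}$. They do not cover bounded $k$, and so they do not describe the particular experiment of Wu et al. (2022). We prove sharpness of Theorem 2 only at $T=k$. Statements such as $N=o(k)$ and $\hat\beta_B=o_P(\lambda)$ are weaker than exact support recovery. Inequality constraints and adaptive weights are not treated.

## Appendix A

**Proof of Lemma 1** For $h\in\ker C$, take the objective in (1) at $\beta_0+\lambda h$, subtract its value at $\beta_0$, and divide by $n\lambda^2$. The loss contributes a term with mean $f(0)\|h\|^2+o(1)$ and variance $O(1/(n\lambda^2))$. The penalty contributes $\Omega(h)$ for large $n$. These convex functions thus converge pointwise in probability to the strongly convex function $f(0)\|h\|^2+\Omega(h)$. By the convexity lemma of Pollard (1991), the convergence is uniform on compact sets. Hence the minimizers converge to $h^*/(2f(0))$. □

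**Proof of Theorem 1** Suppose that (4) fails for $v$ and $S$, where we may take $S\subset\operatorname{supp}v$. If the columns indexed by $S$ are independent, put $A=S$.

Otherwise $S$ contains a minimal dependent set. Replace $v$ by a kernel vector with exactly that support, and let $A$ be that set with an index of smallest $|v_j|$ removed. By the construction of $C^\circ$, the new $v$ has either at least three nonzero entries or two of unequal size. So again $\|v_A\|_1>\|v_{A^c}\|_1$.

In both cases, let $h$ be $v$ extended by zeros and let $s=-\operatorname{sign}(h_A)$. Then $C_A$ is injective, $Ch=0$ and $\Omega(h)<0$. It follows that $h^*\ne0$, and hence $h^*_B\neq0$. This proves necessity in (a).

With probability at least $1/2$, $\operatorname{sign}(\varepsilon)^\top Xh\ge0$. The derivative of the objective at $\beta_0$ along $h$ is then $-\operatorname{sign}(\varepsilon)^\top Xh+n\lambda\Omega(h)<0$ for all $\lambda>0$. Since $\beta_0$ is the only feasible point supported in $A$, part (b) follows.

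Now suppose that (4) holds and $|A|\le k$. Change signs of coordinates so that the columns in each class are equal. For a class $E$ of nonzero columns that meets $A$, let $\bar s_E$ be the mean of $s$ over $A\cap E$. For the class of zero columns put $\bar s_E=0$. Define $h_j=\bar s_E-s_j$ on $A\cap E$ and $h_B=0$, so that $Ch=0$.

The derivative of $\frac12\|\cdot\|^2+\Omega$ at $h$ along $u\in\ker C$ is

$$\sum_E\Big(\sum_{j\in A\cap E}\bar s_Eu_j+\|u_{B\cap E}\|_1\Big).$$

The sums $v_E=\sum_{j\in E}u_j$ over the nonzero classes form a vector of $\ker C^\circ$. Such a class contributes at least $-|v_E|$ if it meets $A$, and at least $|v_E|$ otherwise. The zero class contributes a nonnegative amount. By (4) the derivative is nonnegative, so $h=h^*$. □

## Appendix B

We condition on $\varepsilon$. Let $G$ be $X$ stacked on $C$. With probability tending to one, its singular values lie in $[\sqrt p/4,2\sqrt p]$ (Davidson and Szarek 2001). Then (5) gives $\|(\hat a,\hat v)\|\le4$.

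Let $g\in\mathbb R^p$, $g^{(1)}\in\mathbb R^n$ and $g^{(2)}\in\mathbb R^m$ be independent standard normal vectors. Put

$$S(\tau)=\sum_{j\in B}(\tau|g_j|-1)_+^2,\qquad\bar S(\tau)=ES(\tau).$$

We use the elementary facts

$$\bar S'(\tau)=2\tau\mu(\tau),\quad \bar S(\tau)\le2\tau^4\mu(\tau),\quad \mu(L^{-1/2})\le k,\quad 0\le(\log D)'\le c(\log p)^{3/2}. \tag{6}$$

The first is Gaussian integration by parts. The second follows from $P(|\xi|>x+y)\le e^{-xy}P(|\xi|>x)$, and the third from $P(|\xi|>x)\le e^{-x^2/2}$. For the last, use Mills' ratio when $\tau^{-2}\le8\log p$, and note that $D'\le1$ otherwise.

Moreover, $\log P(|\xi|>x)\sim-x^2/2$ and $\bar S(\tau)\ge\gamma^2\mu(\tau/(1+\gamma))$ for each $\gamma>0$. Hence, for fixed $\gamma>0$,

$$\begin{aligned}\mu(\tau)=O(kL)\ \text{ or }\ \bar S(\tau)=O(kL)&\ \Longrightarrow\ \tau^2L\le1+o(1),\\ \mu(\tau)\ge\gamma k&\ \Longrightarrow\ \tau^2L\ge1-o(1).\end{aligned} \tag{7}$$

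Let $\eta=p^{-5}$. Fix the following data:

- vectors $e\in\mathbb R^n$ and $\theta\in\mathbb R^p$, with $\theta_B=0$;
- numbers $\sigma,t\in[0,5]$, with $t=0$ if $m=0$;
- a nonempty compact set $U\subset\mathbb R^n$ on which $|\|a\|-\sigma|\le\eta$;
- an integer $0\le N\le p-k$ and a nonempty compact set $Z\subset[-1,1]^A$.

Put $\tau=(\sigma^2+t^2)^{1/2}$, $Q=E\max_{a\in U}(e+g^{(1)})^\top a$, and

$$\begin{aligned}W_t&=U\times\{v\in\mathbb R^m:|\|v\|-t|\le\eta\},\qquad H=\{h:\|h\|=1,\ \|h_B\|_0\le N\},\\ K&=\{z\in[-1,1]^p: z_A\in Z,\ |z_j|=1\text{ for at least }N\text{ indices }j\in B\}.\end{aligned}$$

Writing $w=(a,v)$, define

$$\begin{aligned}P_t&=\min_{h\in H}\max_{w\in W_t}\{e^\top a-w^\top Gh+\|\theta+h\|_1\}, &\Phi(x)&=\max_{h\in H}\{x^\top h-\|\theta+h\|_1\},\\ P_t^*&=\max_{w\in W_t,\,z\in K}\{e^\top a+z^\top\theta-\|G^\top w-z\|\}, &\Gamma(x)&=\min_{z\in K}\{\|x-z\|-z^\top\theta\}.\end{aligned}$$

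The symbol $\Delta$ stands for $c\sqrt{\log p}$.

**Lemma 3** *With probability at least $1-2p^{-50}$,*

$$P_t\ge Q+t\sqrt m-E\Phi(\tau g)-\Delta,\qquad P_t^*\le Q+t\sqrt m-E\Gamma(\tau g)+\Delta.$$

**Proof** Gordon's (1985) inequality concerns centered Gaussian arrays $Y_{ij}$ and $\tilde Y_{ij}$. Suppose that their covariances agree between entries with the same $i$, and that those of $Y$ are at least as large otherwise. Then $\min_i\max_j(Y_{ij}+b_{ij})$ stochastically dominates $\min_i\max_j(\tilde Y_{ij}+b_{ij})$ for all constants $b_{ij}$. By approximation, this extends to continuous processes on compact sets.

For unit vectors $h$, take

$$Y=-w^\top Gh+\xi\|w\|,\qquad\tilde Y=a^\top g^{(1)}+v^\top g^{(2)}-\|w\|g^\top h,$$

with $\xi$ an independent standard normal variable. Their covariances differ by $(\|w\|\|w'\|-w^\top w')(1-h^\top h')$. This is nonnegative, and vanishes if $h=h'$ or $w=w'$.

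For $P_t$, apply the inequality with $i=h$. For $P_t^*$, write $-\|G^\top w-z\|=\min_{\|h\|=1}(z-G^\top w)^\top h$ and apply it to the negatives, with $i=(w,z)$.

Dropping $\xi\|w\|$ from $Y$ and replacing $\|w\|$ by $\tau$ in $\tilde Y$ change the expectations by $O(1)$. The variables in $\tilde Y$ then separate, and $E\max_vv^\top g^{(2)}=t\sqrt m+O(1)$. This proves both bounds in expectation. Both $P_t$ and $P_t^*$ are 8-Lipschitz functions of $G$, so Gaussian concentration completes the proof. □

**Proof of Lemma 2**

*Step 1. A finite family.* Let $\mathcal G=\eta\mathbb Z\cap[0,5]$. For $r>0$, clip the entries of $(\varepsilon,\beta_0)/r$ to $[-p,p]$ and round them towards zero to multiples of $\eta$. Each entry is monotone in $r$, so this produces at most $p^7+1$ pairs $(e,\theta)$.

We use these pairs, all $\sigma,t\in\mathcal G$, all $N$, and all nonempty sets

$$U(\ell,\sigma)=\{a:\|a\|_\infty\le\ell,\ |\|a\|-\sigma|\le\eta\},\qquad\ell\in\mathcal G.$$

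For $Z$ we use $\{s\}$ and the sets $Z_T$ of vectors in $[-1,1]^A$ with at least $T$ entries equal to $\pm1$. There are $O(p^{24})$ choices in all. With probability tending to one, Lemma 3 holds for every one of them.

*Step 2. The loss cancels.* Take a solution with $r=\|\hat\beta-\beta_0\|>0$, and put $\hat h=(\hat\beta-\beta_0)/r$. Let $(e^\circ,\theta^\circ)$ be the clipped version of $(\varepsilon,\beta_0)/r$. Since $\|X\hat h\|_\infty\le2\sqrt p$, clipping does not change signs: $e^\circ-X\hat h$ has the signs of the residuals, and $\theta^\circ+\hat h$ has those of $\hat\beta$. By (5) and $C\hat h=0$, every $w=(a,v)$ with $\|a\|_\infty\le1/(n\lambda)$ satisfies

$$a^\top e^\circ-w^\top G\hat h+\|\theta^\circ+\hat h\|_1\le\hat a^\top e^\circ+\hat z^\top\theta^\circ. \tag{8}$$

Round $(e^\circ,\theta^\circ)$ to $(e,\theta)$, and round $\min\{1/(n\lambda),5\}$ up to $\ell\in\mathcal G$. Choose $\sigma>0$ and $t$ in $\mathcal G$ within $\eta$ of $\|\hat a\|$ and $\|\hat v\|$. We work with these rounded values, since the changes of order $\eta$ are absorbed by the $o(1)$ terms of the lemma. Take $Z=\{s\}$ if the solution is complete and $Z=Z_T$ otherwise. Then $\hat h\in H$, $(\hat a,\hat v)\in W_t$ and $\hat z\in K$.

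The roundings change (8) by $O(p^2\eta)$. Therefore $P_{t'}\le P_t^*+1$ for every $t'\in\mathcal G$. Both bounds in Lemma 3 contain the same $Q$, so with $\tau_x=(\sigma^2+x^2)^{1/2}$,

$$E\Gamma(\tau g)-t\sqrt m\le E\Phi(\tau_{t'}g)-t'\sqrt m+\Delta. \tag{9}$$

Since $\Phi$ is 1-Lipschitz, (9) extends to all $t'\in[0,5]$. If $m=0$, we have and need only the case $t'=t=0$.

*Step 3. A typical Gaussian vector.* For $\kappa\ge0$, a nearest point $\zeta^\kappa$ of $Z_T$ to $\kappa\theta_A$ is obtained as follows. Put $s_j$ on a fixed set of $T$ indices with largest $|\theta_j|$, and clip $\kappa\theta_j$ to $[-1,1]$ elsewhere. The curve $\kappa\mapsto\zeta^\kappa$ is polygonal, with at most $k+1$ vertices, each of norm at most $\sqrt k$. For $Z=\{s\}$ put $\zeta^\kappa=s$.

Fix one realization of $g$ with the following properties, for all data of Step 1.

1. For all $x\in[0,8]$, the quantities $\Phi(xg)$, $\Gamma(xg)$ and $\sqrt{S(x)}$ lie within $\Delta$ of $E\Phi(xg)$, $E\Gamma(xg)$ and $\sqrt{\bar S(x)}$, respectively.
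2. For all $x>0$, $\#\{j\in B:x|g_j|>1\}=\mu(x)+O(\sqrt{\mu(x)\log p}+\log p)$.
3. $\|g_A\|^2=(1+o(1))k$, and $|g_j|>L^{1/4}$ for at most $k/L^3$ indices $j\in A$.
4. $|g_A^\top\zeta^\kappa|\le c\sqrt{k\log p}$ for all $\kappa\ge0$.

Such a realization exists, because each property has probability tending to one. Property 1 follows from Gaussian concentration on a grid of mesh $\eta$. Property 2 follows from Bernstein's inequality at the points where $\mu$ is an integer, and monotonicity. Property 3 follows from the law of large numbers and Markov's inequality. Property 4 follows from a union bound over the vertices.

Let $z^*$ attain $\Gamma(\tau g)$, and put $\zeta=z_A^*$ and $\kappa=\|\tau g-z^*\|$. Then $z^*$ is a nearest point of $K$ to $\tau g+\kappa\theta$. This is clear if $\kappa=0$. Otherwise it follows from $\|x\|\le\|x\|^2/(2\kappa)+\kappa/2$, with equality at $x=\tau g-z^*$.

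Adding the two nearest point inequalities for $\zeta$ and $\zeta^\kappa$ gives $\tau g_A^\top(\zeta-\zeta^\kappa)\ge0$. Thus

$$g_A^\top\zeta\ge-c\sqrt{k\log p},\qquad\text{and}\quad|g_A^\top\zeta|\le c\sqrt{k\log p}\ \text{ if } Z=\{s\}. \tag{10}$$

Let $F(x)=\|xg_A-\zeta\|^2$. Let $u_1(x)\ge u_2(x)\ge\cdots$ be the ordered values of $x|g_j|-1$ for $j\in B$. Minimizing over $z_B$ in $\Gamma$ gives

$$\Gamma(\tau g)+\zeta^\top\theta_A=\Big\{F(\tau)+S(\tau)+\sum_{j\le N}u_j(\tau)_-^2\Big\}^{1/2}=:d_+.$$

Since $\|\theta+h\|_1\ge\zeta^\top(\theta_A+h_A)+\|h_B\|_1$, the Cauchy–Schwarz inequality gives

$$\Phi(xg)+\zeta^\top\theta_A\le\Big\{F(x)+S(x)-\sum_{j>N}u_j(x)_+^2\Big\}^{1/2}=:d_-(x).$$

By (9) and property 1,

$$d_+-t\sqrt m\le d_-(\tau_{t'})-t'\sqrt m+\Delta. \tag{11}$$

*Step 4. Proof of (a).* Take $t'=t$ in (11). By (6), $d_-(\tau)^2=O(D(\tau))$. Hence

$$\sum_{j\le N}u_j(\tau)_-^2+\sum_{j>N}u_j(\tau)_+^2=d_+^2-d_-(\tau)^2=O\big(\sqrt{D(\tau)\log p}\big).$$

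The number of terms on the left that are at least $\rho^2$ is $O(\sqrt{D(\tau)}(\log p)^{9/2})$. This is $o(D(\tau))$, because $D\ge k\ge(\log p)^{10}$. Consequently

$$\#\{j:u_j(\tau)>\rho\}-o(D(\tau))\le N\le\#\{j:u_j(\tau)>-\rho\}+o(D(\tau)).$$

By property 2 and the last bound in (6), both counts equal $\mu(\tau)+o(D(\tau))$. This proves (a). The same bound shows that $D(\tau_x)=(1+o(1))d$ whenever $|x-t|\le\rho$.

*Step 5. Proof of (b) and (c).* Put $R=F+\bar S$ and $\Psi(x)=\sqrt{R(\tau_x)}-x\sqrt m$. By (11) and property 1, $\Psi(t)\le\Psi(t')+\Delta$ for all $t'\in[0,5]$. By (6),

$$\Psi'(x)=\frac{x\{\|g_A\|^2+\mu(\tau_x)\}-(x/\tau_x)g_A^\top\zeta}{\sqrt{R(\tau_x)}}-\sqrt m.$$

The mean value theorem gives $x\in[t,t+\rho]$ with $\Psi'(x)\ge-\Delta/\rho$. With (10), this implies

$$(1+o(1))(t+\rho)d+c\sqrt{k\log p}\ge(\sqrt m-\Delta/\rho)\sqrt{R(\tau_x)}. \tag{12}$$

Under the hypotheses of (b), $m\ge k/(ML)$ and $T\ge k/(ML)^2$. Also $\tau_x^2L\le1+o(1)$ by (7). Since $\zeta$ has at least $T$ entries equal to $\pm1$, property 3 gives

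$$R(\tau_x)\ge(T-k/L^3)(1-\tau_xL^{1/4})^2=(1-o(1))T.$$

Finally, $\Delta/\rho=o(\sqrt m)$ and $k\log p=o(mT)$. So (12) proves (b).

For (c), choose $x\in[t-\rho,t]$ with $\Psi'(x)\le\Delta/\rho$. The two-sided bound in (10) gives

$$(1-o(1))(t-\rho)d\le(\sqrt m+\Delta/\rho)\sqrt{R(\tau_x)}+c\sqrt{k\log p}.$$

By (6), $\sqrt{R(\tau_x)}\le(1+2\tau)\sqrt k+2\tau^2\sqrt d$. Since $\Delta/\rho=c(\log p)^{5/2}$, this proves (c). □

## Appendix C

We first specialize Lemma 3. Take $\theta=(s,0)$ and $Z=\{s\}$, and let $K_0=\{s\}\times[-1,1]^B$. For unit $h$ we have $\|\theta+h\|_1=k+\Omega(h)$. The function $\Phi$ with $N=p-k$ and the function $\Gamma$ with $N=0$ both equal $\operatorname{dist}(\cdot,K_0)-k$. Moreover,

$$E\operatorname{dist}(\tau g,K_0)=\sqrt{R_0(\tau)}+O(1),\qquad R_0(\tau)=k(1+\tau^2)+\bar S(\tau).$$

Lemma 3 therefore gives

$$\max_{a\in U}a^\top(e-Xh)+\Omega(h)\ge Q+t\sqrt m-\sqrt{R_0(\tau)}-\Delta\quad\text{for all unit } h\in\ker C, \tag{13}$$

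$$e^\top a\le Q+t\sqrt m-\sqrt{R_0(\tau)}+\Delta\quad\text{for all } w\in W_t\text{ with } G^\top w\in K_0. \tag{14}$$

By (6), $R_0(\tau)=(1+o(1))k$ when $\tau^2\le1/L$.

Write $a_\lambda=\operatorname{sign}(\varepsilon)/(n\lambda)$ and $\sigma_\lambda=\|a_\lambda\|=(n\lambda^2)^{-1/2}$. When we use (13) or (14) with $e=0$, the set $U$ will be $\sigma_\lambda$ times a fixed set of unit vectors. A union bound over $\mathcal G$ then covers all $\sigma_\lambda,t\in[0,5]$, since rounding changes each side by $o(1)$.

Define the convex function

$$J(h)=\frac{\|\varepsilon-Xh\|_1-\|\varepsilon\|_1}{n\lambda}+\Omega(h).$$

Every solution satisfies $J(\hat\beta-\beta_0)\le0$. For $n\lambda^2>L$, put $\psi=\sqrt k-\sqrt{m/L_\lambda}$. Apply (13) with $e=0$, $U=\{a_\lambda\}$ and $t^2=1/L_\lambda$, or $t=0$ if $m=0$. Here $Q=0$, so

$$J(h)\ge\Omega(h)-a_\lambda^\top Xh\ge-\{\psi+o(\sqrt k)\}\|h\|\quad\text{for all } h\in\ker C. \tag{15}$$

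**Lemma 4** *Let Assumptions 2 and 3 hold, and fix $M\ge1$ and $\delta\in(0,1)$. With probability tending to one, $\beta_0$ is not a solution for any $\lambda>0$ such that $m\le MkL$ and $m(1/L-\sigma_\lambda^2)\le(1-\delta)k$.*

**Proof** If $\beta_0$ is a solution, then $\hat a=a_\lambda$ and $\hat z\in K_0$. With $t=\|\hat v\|\le4$, (14) gives $\sqrt{R_0(\tau)}\le t\sqrt m+\Delta$. Thus $\bar S(\tau)=O(kL)$, and $\tau^2L\le1+o(1)$ by (7). Since $R_0\ge k$,

$$(1-o(1))k\le mt^2=m(\tau^2-\sigma_\lambda^2)\le(1-\delta)k+o(k),$$

which is a contradiction. □

**Proof of Theorem 2** By Lemma 4, $\hat\beta\ne\beta_0$. The claim is trivial if $mLT\le k^2$. It is also trivial if $d=k+N>kL$, since $\sqrt{mLT}\le kL$. Otherwise Lemma 2(a) and (7) give $t\le\tau\le(1+o(1))L^{-1/2}$. As $\rho=o(L^{-1/2})$, Lemma 2(b) yields $d\ge(1-o(1))\sqrt{mLT}$. □

**Proof of Theorem 3** Note that $L\le L_\lambda\le(1+1/\delta)L$. Implied constants in this proof may depend on $\delta$.

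(a) We have $m=O(kL)$ and $d=\|\hat\beta\|_0$, and $\hat\beta\neq\beta_0$ by Lemma 4.

For the upper bound, fix $\gamma>0$ and suppose that $d\ge(1+\gamma)k$. Lemma 2(a) and (7) give $\tau^2L\ge1-o(1)$. Since $\|\hat a\|^2\le\sigma_\lambda^2\le1/((1+\delta)L)$, we obtain

$$t^2\ge(1-o(1))/L_\lambda,\qquad\tau=O(t),\qquad\rho=o(t).$$

Dividing Lemma 2(c) by $t$ gives $d=O(kL+\sqrt{kLd})$, and so $d=O(kL)$. Then (7) gives $\tau^2=O(1/L)$, and hence $\tau^2\sqrt d=o(\sqrt k)$. A second use of Lemma 2(c) shows that

$$d\le(1+o(1))\sqrt{mkL_\lambda}+O\big(\sqrt k(\log p)^3\big).$$

The last term is $o(k)$ and $\gamma$ is arbitrary, so the upper bound follows. In particular $d=O(kL)=o(n)$ in all cases.

For the lower bound, we first show that at most $d$ residuals vanish. Otherwise a subvector of $\varepsilon$ of length $d+1$ lies in the span of $d$ columns of the corresponding rows of $X$. This has probability zero for each of the finitely many choices of rows and columns. Hence

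$$\|\hat a\|^2\ge\frac{n-d}{(n\lambda)^2}=\sigma_\lambda^2-o(1/L).$$

Together with $\tau^2L\le1+o(1)$, this gives

$$t^2\le(1+o(1))/L_\lambda. \tag{16}$$

If $mL_\lambda\le k$, the bound $d\ge k$ suffices. Otherwise Lemma 2(b) applies with $T=k$, and (16) gives $d\ge(1-o(1))\sqrt{mkL_\lambda}$.

(b) Here $\psi\le-(\sqrt{1+\delta}-1)\sqrt k$. By (15), $J(h)>0$ for all nonzero $h\in\ker C$.

(c) Let $I=\{i:|\varepsilon_i|\le\bar\varepsilon\}$, so that $|I|\ge n/2$. Let $U$ consist of the vectors with entries $\pm1/(n\lambda)$ that agree with $a_\lambda$ outside $I$. For $e=0$,

$$Q=\frac{|I|\sqrt{2/\pi}}{n\lambda}\ge\frac{0.39}{\lambda}.$$

Apply (13) with $t=0$, and use $\sqrt k\le1/(4\lambda)$. For each unit $h\in\ker C$ we get $a\in U$ with $\Omega(h)-a^\top Xh\ge1/(8\lambda)$. Therefore

$$J(rh)\ge a^\top\varepsilon-\frac{\|\varepsilon\|_1}{n\lambda}+\frac r{8\lambda}\ge\frac{r-16\bar\varepsilon}{8\lambda}.$$

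Every solution thus has $\|\hat\beta-\beta_0\|\le16\bar\varepsilon$, and so it is complete. □

**Proof of Theorem 4** Put $r_0=\lambda\psi/(2f(0))$. Since $\delta\sqrt k/2\le\psi\le\sqrt k$, we have $r_0\to0$ and $nr_0\to\infty$. Define

$$\chi_r(x)=E|x+r\xi|-|x|,\qquad q(r)=\frac1{n\lambda}\sum_{i=1}^n\chi_r(\varepsilon_i).$$

We have $0\le\chi_r(x)\le re^{-x^2/(2r^2)}$ and $\int\chi_r=r^2$. So, as $r\to0$, $\chi_r(\varepsilon_1)$ has mean $(1+o(1))f(0)r^2$ and variance $O(r^3)$. By Chebyshev's inequality, for each fixed $\alpha>0$,

$$q(\alpha r_0)=r_0\psi\{\alpha^2/2+o_P(1)\}.$$

Let $\tilde h=\hat\beta-\beta_0$ for a complete solution. Then $\hat z\in K_0$, and (5) gives $J(\tilde h)=\varepsilon^\top\hat a-\|\varepsilon\|_1/(n\lambda)$. Apply (14) with $e=\varepsilon/r_0$ and $U=U(1/(n\lambda),\sigma)$, for all $\sigma,t\in\mathcal G$. Here $Q\le E\|e+g^{(1)}\|_1/(n\lambda)$. Using (16) and $R_0\ge k$, we obtain

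$$J(\tilde h)\le q(r_0)-(1-o(1))r_0\psi=-r_0\psi\{1/2+o_P(1)\}. \tag{17}$$

Next apply (13) with $e=\varepsilon/(\alpha r_0)$, $U=\{\pm1/(n\lambda)\}^n$, and $t$ as in (15). This gives

$$J(h)\ge r_0\psi\{\alpha^2/2-\alpha+o_P(1)\}\quad\text{for all } h\in\ker C\text{ with }\|h\|=\alpha r_0. \tag{18}$$

Write $\|\tilde h\|=\hat\alpha r_0$. By (15) and (17), $\hat\alpha\ge1/2-o_P(1)$. If $\alpha\le\hat\alpha$, convexity gives $J(\alpha\tilde h/\hat\alpha)\le(\alpha/\hat\alpha)J(\tilde h)$. Then (17) and (18) imply

$$\alpha+1/\hat\alpha\le2+o_P(1).$$

Use this on a finite grid of values $\alpha\in(0,3]$ with small mesh $\gamma$. The value $\alpha=3$ shows that $\hat\alpha<3$ with probability tending to one. The grid point just below $\hat\alpha$ then gives $\hat\alpha+1/\hat\alpha\le2+\gamma+o_P(1)$. Since $\gamma$ is arbitrary, $\hat\alpha\to1$ in probability. □
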